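# Discriminative Optimization Is Computationally Universal: Theory and Applications to Fitting and Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative Optimization (DO) estimates parameters by applying a fixed sequence of matrices to a histogram of residuals. Its theory covers problems where a single matrix already points toward every solution. This paper asks what a sequence of matrices can compute in general. There are two apparent obstacles: *(i)* the matrices cannot depend on the input, and *(ii)* nothing but the estimate is kept between steps. We show that both can be overcome. For fitting a line or hyperplane to $J$ points, with DO's own feature and as few as two bins, any circuit of size $S$ is simulated by $O(S\log J)$ maps, plus a nearly linear number for reading the data. A converse shows that sequences of polynomial length compute exactly the estimators with polynomial-size circuits. We also prove that about $\sqrt N$ maps are necessary and sufficient to fit $N$ training instances with arbitrary targets. Universality fails with one parameter, and with more parameters it requires exponentially large iterates. As applications, we obtain worst-case global guarantees for nonconvex fitting and rigid registration.

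**Index Terms.** Optimization, supervised sequential update, circuit complexity, robust estimation.

## 1 Introduction

Many estimation problems in computer vision are solved by a sequence of learned corrections. In Discriminative Optimization (DO), introduced by Vongkulbhisal, De la Torre and Costeira [1], each correction is a matrix times a feature of the current residuals. The matrices form a *sequence of update maps* (SUM). DO is meant to do without a cost function, yet its analysis describes it as imitating gradient descent on an unknown one. This leaves a basic question: which estimators can a SUM compute, and with how many maps?

Consider fitting a line to points with outliers. A global solver stores the data, tries many candidate lines, and remembers the best. A SUM holds two numbers, the intercept and the slope. It cannot read even these directly, since it only sees how the residuals fall into bins. It has no branches, and it applies the same matrices to every input. One would expect it to be far weaker than the solver.

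This paper shows that the two are equally strong. First, a SUM can simulate any circuit with logarithmic overhead once it has read the data. Second, no SUM is more than polynomially stronger than a circuit. Third, the simulation uses only the parameters being estimated and the feature of [1], with no auxiliary variables.

We then determine how many maps an arbitrary training set requires, and show which unusual properties of our construction are unavoidable. These results concern the existence of SUMs. We do not claim that greedy training finds them.

## 2 Related Works

### 2.1 Guarantees for learned search directions

Xiong and De la Torre [2] prove that a linear update reduces the error under monotonicity and Lipschitz conditions. Theorem 1 of [1] shows that the training error decreases when one map is strictly monotone at every solution, and a later variant of DO [3] keeps this hypothesis. To our knowledge, no earlier work characterizes what a SUM can compute.

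Arjevani and Shamir [4] study gradient methods whose coefficients are linear operators fixed in advance. On quadratics with condition number $\kappa$, such methods need about $\sqrt\kappa\log(1/\epsilon)$ steps. Our matrices are also fixed in advance, but the feature is discontinuous, and conditioning affects only the number of digits to be read.

Steering many systems with one control is also the subject of ensemble controllability [5], [6]. Those results give qualitative approximation in continuous time, whereas we count discrete steps.

### 2.2 Computation by iterative methods

The closest results show that gradient methods can emulate algorithms. Abbe and Sandon [7] and Welper [8] build a network for this purpose, while Chatziafratis, Roughgarden and Wang [9] build a sequence of training examples. In these works the model or the data is engineered to carry the computation. Here the model is an ordinary line, the data is an unknown input, and only the update matrices are chosen.

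We borrow several ideas. Storing memory in the digits of a real number is classical [10]. The block lookup behind our $\sqrt N$ upper bound is due to Vardi, Yehudai and Shamir [11], and the lower bound uses the counting method of [12]. Replacing real weights by short rationals through linear programming follows [13]. The new difficulty is that our digits can be read only relative to unknown real data, and that writing a slope moves the point of reference.

## 3 Sequences of Update Maps for Fitting

### 3.1 Motivation from the monotonicity condition

A SUM of length $T$ starts at $x_0=0$ and computes
$$x_{t+1}=x_t-D_{t+1}h(x_t),\qquad t=0,\dots,T-1. \tag{1}$$
Appending a zero map makes $x_T$ a stationary point.

A data set $X$ consists of $J\ge2$ points $(a_j,b_j)\in[-1,1]^{p-1}\times[-1,1]$. The parameter is $x=(s,w)\in\mathbb R\times\mathbb R^{p-1}$, and the residuals are $g_j(x)=s+a_j^\top w-b_j$. For this model, the feature of [1, Sec. 5.2] is
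$$h_X(x)=\frac1J\sum_{j=1}^J(1,a_j)\otimes e_{\gamma(g_j(x))}\in\mathbb R^{pr}. \tag{2}$$
Here $\gamma:\mathbb R\to\{1,\dots,r\}$ assigns a residual to one of $r\ge2$ bins. The bins are intervals, closed on the left, and the two outer bins are unbounded.

The hypothesis of [1] is restrictive for this feature. It asks for a matrix $\hat D$ with $(x-x_*)^\top\hat Dh_X(x)>0$ for all $x\ne x_*$. Suppose that fewer than $p$ residuals at $x_*$ lie on bin edges. Then $h_X$ is constant along a short segment through $x_*$, and the inequality fails on one side. Thus even the least-squares fit of generic data with $J>p$ is not covered.

### 3.2 Data and circuits

**Definition 1.** (Separated data) Let $v\in\mathbb Z^{p-1}$. A data set is *$v$-separated* if the $a_j$ are not all equal, and $|v^\top(a_i-a_j)|\ge1$ whenever $a_i\ne a_j$. We number its points by decreasing $v^\top a_j$, breaking ties by increasing $b_j$.

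The vector $v$ will enter our bounds only through $\log\|v\|_1$. If the first coordinates of the $a_j$ are pairwise at least $\sigma$ apart, we can take $v=(\lceil1/\sigma\rceil,0,\dots,0)$. If the $a_j$ have entries in $2^{-n}\mathbb Z$ and are not all equal, we can take $v_l=2^{n+(n+2)(l-1)}$.

An *$n$-bit number* is a multiple of $2^{-n}$ in $[-2^n,2^n)$, written in two's complement, where $n\ge1$. Logarithms are to base 2.

**Definition 2.** (Counter circuit) A *counter circuit* is a list of input bits followed by counters. A counter of width $k$ holds $c_0+\sum_ic_i\beta_i$. The $c_i$ are fixed nonnegative integers, the $\beta_i$ are input bits or binary digits of earlier counters, and the value must always be below $2^k$. The outputs are designated digits. The *size* is the sum of the widths.

The two digits of $\beta+\beta'$ are AND and XOR, and the low digit of $1+\beta$ is NOT. Hence a Boolean circuit with $S$ such gates is a counter circuit of size $2S$.

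## 4 Theoretical Analysis

In this section, we characterize what a SUM can compute, bound the number of maps needed for a training set, and establish the limits of the construction. All proofs are in the appendix.

### 4.1 Universality

**Theorem 1. (Universality of SUMs)** *Let $p\ge2$, let $v\ne0$, and put $\ell=n+\log(p\|v\|_1)$. Let $C$ be a counter circuit of size $S$ that maps $Jp$ $n$-bit numbers to $p$ $n$-bit numbers. There is a SUM of length*
$$T=O\big((S+Jp\,\ell)\log J\big)$$
*such that every $v$-separated real data set $X$ satisfies*
$$\|x_T-C(\hat X)\|_\infty<2^{-n-1}.$$
*Here $\hat X$ is obtained by moving each entry of $X$ by less than $2^{-n}$ to a multiple of $2^{-n}$. The implied constant is absolute.*

In words, one sequence of matrices reads the data to $n$ digits, runs $C$, and moves to the answer. The estimator need not be continuous or minimize any cost. If the entries of $X$ are already multiples of $2^{-n}$, then $\hat X=X$.

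**Theorem 2. (Converse)** *Let $F$ assign an $n$-bit vector to each member of a family of data sets with entries in $2^{-n}\mathbb Z$. Suppose a SUM of length $T$, with arbitrary real matrices and bin edges, satisfies $\|x_T-F(X)\|_\infty<2^{-n-1}$ on this family. Then $F$ has a Boolean circuit of size polynomial in $T,J,p,r,n$.*

Combining the two theorems gives an exact answer to our question.

**Corollary 1. (SUMs and P/poly)** *Let $p\ge2$, and let $J,p,r$ be polynomially bounded in $n$. Let $F_n$ be an estimator with $n$-bit values, defined on the data sets with entries in $2^{-n}\mathbb Z$ whose $a_j$ are not all equal. SUMs of polynomial length compute $F_n$ with error below $2^{-n-1}$ if and only if $F_n$ has Boolean circuits of polynomial size.*

### 4.2 Number of maps for a training set

**Theorem 3. (Training error without monotonicity)** *Let $p,N\ge2$, and let $X^{(1)},\dots,X^{(N)}$ be $v$-separated data sets, any two of which differ by at least $2^{-n}$ in some entry.*

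*(i) For any $n$-bit targets $x_*^{(i)}$, some SUM of length*
$$O\big((\sqrt N+J)\,p\,(\ell+\log(NJ))\log J\big)$$
*has $\|x_T^{(i)}-x_*^{(i)}\|_\infty<2^{-n}$ for every $i$.*

*(ii) There are targets in $\{(\pm\frac12,0,\dots,0)\}$ such that every SUM with all errors below $\frac12$ has*
$$T\ge\sqrt{N/(p^2r\log(NJr))}.$$

For a fixed model and accuracy, the answer is therefore $\sqrt N$ up to logarithmic factors. Note that (i) controls every instance, whereas the guarantee in [1] concerns the average error.

### 4.3 Limits of universality

Theorem 1 needs two parameters, and its iterates travel very far before returning. Neither property can be removed.

**Theorem 4. (Long excursions are necessary)** *Let $p\ge1$, $n\ge3$ and $J=2$. There is an estimator, which merely regroups the binary digits of one data entry, with the following property. Every SUM that computes it within $2^{-n}$ and keeps its iterates in $[-R,R]^p$ has*
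$$T\ge\frac{2^n}{40\,r^3\,(2R+2)^{p-1}}.$$
*The bound also holds if each map is an arbitrary nonlinear function of $h_X$.*

For $p=1$, exponentially many maps are needed whatever $R$ is. For fixed $p\ge2$, Theorem 1 computes the same estimator with $O(n)$ maps, so it must use an exponentially large $R$.

## 5 Designing the Maps

In this section, we build the three components of the simulation: a branch, a register and a stack.

### 5.1 Branching with linear maps

Fix a bin edge $\tau$. By adding $\tau$ to $s$ at the start and subtracting it at the end, we may assume $\tau=0$. A single map can then add to $x$ any fixed linear function of
$$1,\qquad \nu(x)=\#\{j:g_j(x)\ge0\},\qquad \sum_{j:\,g_j(x)\ge0}a_j.$$
Write $g_{[k]}$ for the $k$-th largest residual. We use three instructions.

- A *shift* adds a fixed vector.
- A *slide by $\zeta$* adds $\zeta\sum_{j:\,g_j(x)\ge0}(-a_j^\top v,\;v)$.
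- A *test* adds a fixed vector if $g_{[k]}\ge\theta$, for fixed $k$ and $\theta$.

A test followed by a shift can add different vectors for the two outcomes.

**Lemma 1.** *Any fixed list of $m$ instructions is executed exactly, on all data sets, by a SUM of length $O(m\log J)$.*

For powers of two $\lambda\le\Lambda$, we *reduce $g_{[k]}$ to $\lambda$* as follows. For $q=\Lambda,\Lambda/2,\dots,\lambda$, subtract $q$ from $s$ if $g_{[k]}\ge q$. If $0\le g_{[k]}<2\Lambda$ initially, this replaces $g_{[k]}$ by its remainder modulo $\lambda$, and the outcomes are the binary digits removed.

### 5.2 A register in the largest residual

Suppose $g_{[1]}=\rho U+\epsilon_0$, where $U$ is a nonnegative integer and $0\le\epsilon_0<\rho$. We call $U$ the *register*. Given a circuit, we assign the binary places of $U$, from the top down, to its input bits and then to its counters in order.

**Lemma 2.** *Suppose the input places are filled and the others are zero. Then one shift, followed by one test per place, evaluates the circuit. The outcomes are the circuit's digits, and at the end $g_{[1]}=\epsilon_0$.*

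### 5.3 A stack along a data hyperplane

The register is tiny, and writing an output into $w$ would shift $g_{[1]}$ by an unknown real amount and destroy it. We therefore need a second memory. It uses motion parallel to the hyperplane $g_1=0$, which the Jacobian factor in (2) makes possible.

Let $M$ and $V$ be the least powers of two with $M\ge8p2^n$ and $V\ge\|v\|_1$. Put
$$W=8M,\qquad K=8JV,\qquad \omega=\mu\,(-a_1^\top v,\;v),$$
where $\mu$ is the number of indices $j$ with $a_j=a_1$. Call $x=(s,w)$ *admissible* if $|g_1(x)|\le2M$ and $\|w-Wv\|_1\le M/8$. We represent an admissible $x$ together with bits $\beta_1,\beta_2,\dots$ by the point
$$x+z\omega,\qquad z=W\sum_{i\ge1}\beta_iK^i. \tag{3}$$

**Lemma 3.** *For $v$-separated data, the following hold at the point (3).*

*(i) $g_{[1]}=g_1(x)$.*

*(ii) If $\beta_i=0$ for all $i>k$, then $\beta_k=0$ exactly when $g_{[J]}\ge-WK^k$.*

*(iii) Conditionally on either outcome of any test, $O(1)$ instructions can set a bit $\beta_k$ that is $0$, or clear one that is $1$, leaving $x$ unchanged.*

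By (i) and (iii), we can *save* the outcome of a test on $g_{[1]}$ in an unused bit without disturbing such tests. By (ii) and (iii), we can *unload* the bits in decreasing order of $k$: if $\beta_k=1$, add a fixed vector to $x$ and then clear $\beta_k$. The only requirement is that $x$ stay admissible. Once all bits are unloaded, the iterate equals $x$.

## 6 Applications

In this section, we apply the construction to three problems. The guarantees are worst-case, and we report no experiments.

### 6.1 Unknown 1D cost functions

For $p=1$, (2) is the feature of [1, Sec. 6.1]. No stack is available, but the answer can be written in unary.

**Proposition 1.** (One parameter) *Let $p=1$, $n\ge2$, $\epsilon>0$, and order the data as $b_1\le\dots\le b_J$. Let $C$ be a counter circuit of size $S$ that maps the gaps $b_j-b_1$, rounded as in Theorem 1, to an integer $m\in[0,L]$. Some SUM of length $O((S+Jn+L)\log J)$ satisfies $|x_T-b_1-m\epsilon|<2^{-n}$ on every data set.*

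For fixed $r$, this matches Theorem 4. Taking $C$ to be a grid search, it also handles all six penalties in [1, Sec. 6.1], including the nonconvex ones. Two bins and $\mathrm{poly}(J/\epsilon)$ maps bring the cost within $\epsilon$ of its global minimum on every input. The possibility of escaping local minima was observed experimentally in [1].

### 6.2 Robust fitting

Fix a 1-Lipschitz piecewise linear penalty $\varphi$ with finitely many rational pieces, and let $\Phi_X=\frac1J\sum_j\varphi(g_j)$. Examples are $|g|$ and the nonconvex $\min(|g|,c)$.

**Proposition 2.** (Global minimization) *Let $p\ge2$, let $R\ge1$ be an integer, and let $0<\epsilon<1$. Some SUM satisfies*
$$\Phi_X(x_T)\le\min_{[-R,R]^p}\Phi_X+\epsilon$$
*on every $v$-separated $X$. For fixed $p$, its length is polynomial in $J$ and $\log(R\|v\|_1/\epsilon)$. If $\varphi$ is convex, the length is also polynomial in $p$.*

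### 6.3 Registration

Now let $s\in\mathbb R^d$ with $d\ge2$, and let $g_j(s,w)=s-y_j(w)$, where the $y_j$ are arbitrary differentiable maps into $[-1,1]^d$. Rigid registration of normalized matched points is the case $y_j(w)=q_j-\mathrm{Rot}(w)p_j$.

Since $\partial[g_j]_k/\partial s_k=1$, the feature of [1, Sec. 5.2] contains the histogram of the residuals. Hence the counts $\nu_k(x)=\#\{j:[g_j(x)]_k\ge0\}$ are linear in it, after shifting by a bin edge as before.

A *query circuit* is a counter circuit without inputs in which some counters hold $\nu_k(\chi)$. Here $k$ is fixed, and $\chi$ is an $n$-bit vector made of earlier digits. Its size includes the digits of these vectors and of its $n$-bit output.

**Theorem 5. (Adaptive algorithms for nonlinear models)** *For every query circuit of size $S$, there is a SUM of length $O(S^2)$ whose last iterate equals the circuit's output exactly, for all choices of the $y_j$.*

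No separation is needed here. Bisection on the counts gives the sorted residual coordinates at any point, and hence the cost $\frac1J\sum_{j,k}\varphi([g_j]_k)$. For rigid registration in 2D or 3D, a grid search then gives a SUM of length $\mathrm{poly}(J/\epsilon)$ that is $\epsilon$-optimal over a fixed box of parameters.

## 7 Conclusion and Discussions

We showed that, for fitting with at least two parameters, a SUM with the histogram feature is polynomially equivalent to a circuit. Monotonicity is therefore a condition for greedy training to make progress, and is not a limit on what the update rule can express. The gap is real. On two instances with the same feature at $0$ and opposite targets, greedy least squares never moves, although Theorem 3 fits both when they are separated and distinct.

Our constructions use exact arithmetic on long numbers and are not proposed as practical solvers. Theorem 4 shows that large iterates are unavoidable in general, but its estimator is very sensitive to the data. It remains open whether every efficiently computable Lipschitz estimator has a short SUM with bounded iterates.

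## Appendix A: Proofs for Theoretical Results

### A.1 Proof of Lemma 1

Shifts and slides are single maps. Every instruction moves $x$ by an amount bounded independently of the data. We can therefore fix $H$ with $|g_j(x)-\theta|<H/2$ for all $j$, all points $x$ visited by the list, and all thresholds $\theta$ in it.

Consider a test that adds $c$ if $g_{[k]}\ge\theta$. Subtract $\theta$ from $s$, so that the condition becomes $\nu\ge k$. Then add $H\nu$ to $s$.

Suppose $s$ carries an excess $Hm$ for an integer $m$. If we subtract $(i-\frac12)H$ from $s$, then all residuals are nonnegative when $m\ge i$, and all are negative otherwise. Thus $\nu/J$ is the indicator of $m\ge i$. The next map can restore $(i-\frac12)H$ and add any fixed vector times this indicator.

Apply this pair of maps first with $i=k$ and the vector $c$. Then apply it for $i=2^{\lfloor\log J\rfloor},\dots,2,1$, each time with the vector $(-iH,0)$. This removes the excess. Finally, add $\theta$ back. ∎

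### A.2 Proof of Lemma 2

The shift places each constant $c_0$ in the field of its counter. We then visit the places from the top down. At place $i$, all higher places are zero, so $g_{[1]}\ge2^i\rho$ exactly when the digit is $1$. In that case, the test subtracts $2^i\rho$ from $s$ and adds the digit's coefficients to the fields of the later counters.

The coefficients are nonnegative, so no field ever exceeds its final value, and there is no carry between fields. Each field is complete before its first place is visited. ∎

### A.3 Proof of Lemma 3

Put $G_j=v^\top(a_1-a_j)$. This is $0$ if $a_j=a_1$ and lies in $[1,2V]$ otherwise. Direct substitution gives
$$g_j(x+z\omega)=g_1(x)-(W+\mu z)G_j+E_j, \tag{4}$$
where $E_j=(a_j-a_1)^\top(w-Wv)-(b_j-b_1)$. Since $M\ge32$, we have $|E_j|\le M/4+2<M/2$. If $a_j=a_1$, then $E_j\in[-2,0]$.

(i) By (4), no residual exceeds $g_1(x)$, and the first equals it.

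(ii) Suppose $\beta_k=1$. Some $G_j$ is at least $1$, and for that index
$$g_j\le2M-W-WK^k+M/2<-WK^k.$$
Suppose instead $\beta_k=0$. Then $W+\mu z\le2JWK^{k-1}$, so every $j$ satisfies
$$g_j\ge-4JVWK^{k-1}-3M=-WK^k/2-3M\ge-WK^k.$$

(iii) Let the test add $4M$ to $s$ if the bit is to change, and $-4M$ otherwise. By (4), in the first case exactly the $\mu$ residuals with $a_j=a_1$ are nonnegative. In the second case none is. A slide by $\pm WK^k$ therefore adds $\pm WK^k\omega$ in the first case and nothing in the second. Afterwards, $g_{[1]}\ge0$ holds exactly in the first case, so one more test removes the offset $\pm4M$. ∎

### A.4 Proof of Theorem 1

Put $\Lambda=4WV$ and $\eta=2^{-n}/(8\Lambda)$, so that $\log(\Lambda/\eta)=O(\ell)$. In Step 3 we enlarge $C$ to a circuit $C'$ that needs $P=S+O(Jp\ell)$ places. Put $\rho=2^{-P}\eta$. The register content $u=\rho U+\epsilon_0$ then always lies in $[0,\eta)$.

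For $\xi\in\{0,e_1,\dots,e_{p-1}\}$, define
$$y_j(\xi)=b_j-a_j^\top(Wv+\xi),\qquad y_j=y_j(0).$$
We have $|y_j(\xi)|\le WV+2$. Separation and $W>4$ give $y_1(\xi)\le\dots\le y_J(\xi)$. Hence $g_{[j]}=s-y_j(\xi)$ when $w=Wv+\xi$.

**Step 1: Creating the register.** Shift to $(\Lambda,Wv)$ and reduce $g_{[1]}$ to $M$. Now $g_1=(-y_1)\bmod M$, so the point is admissible. Continue the reduction down to $\rho$, saving the outcomes for $q=M/2,\dots,\eta$. They are the digits of a number $\hat u$ with
$$0\le\big((-y_1)\bmod M\big)-\hat u<\eta. \tag{5}$$
At this point $g_{[1]}=\epsilon_0\in[0,\rho)$. Unload the saved digits into input places of the register. The stack is now empty, and $w=Wv$.

**Step 2: Reading the data.** For each $j$ and each $\xi$, do the following. Shift by $(\Lambda,\xi)$, so that
$$g_{[j]}=\Lambda+y_1-y_j(\xi)+u\in[0,2\Lambda).$$
Reduce $g_{[j]}$ to $\eta$, letting each successful test also set its own input place of the register.

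Let $I<\eta$ be the total added to the register so far in this pass. By induction, $0\le g_{[j]}<q+I$ after the test with step $q$. At the end, therefore, $0\le g_{[j]}<2\eta$. If $\sigma$ is the sum of the steps subtracted, then $g_{[j]}=\Lambda-\sigma+y_1-y_j(\xi)+u$ for the updated $u$. This gives
$$\big|(\Lambda-\sigma)-(y_j(\xi)-y_1)\big|<2\eta. \tag{6}$$
The digits of $\sigma$ are now stored in the register.

To return, shift by $(\Lambda,-\xi)$. Then $g_{[1]}=2\Lambda-\sigma+u$, which lies in $[0,2\Lambda)$ by (6). Since $2\Lambda-\sigma$ is a multiple of $\eta$, reducing to $\eta$ restores $g_{[1]}=u$ exactly.

**Step 3: Computing.** We have
$$[a_j]_l=y_j(0)-y_j(e_l),\qquad b_j=(y_j-y_1)+y_1+Wa_j^\top v.$$
By (5) and (6), the stored digits give $[a_j]_l$ within $4\eta$. They give $b_j$ modulo $M$ within $3\eta+4\eta WV\le2^{-n-2}$. Since $|b_j|\le1$, the representative in $[-M/2,M/2)$ is the correct one. Rounding these estimates to the nearest multiples of $2^{-n}$ yields $\hat X$.

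In units of $\eta$, each estimate is a fixed integer combination of stored digits modulo $M/\eta$. After negative coefficients are replaced by their residues, it is given by the low digits of one counter of width $O(\ell)$. Rounding adds a constant and drops digits.

Let $C'$ consist of these $Jp$ counters, then $C$ with output $(s^*,w^*)$, and then one counter for $\Delta=(s^*+\hat u)\bmod M$. Evaluate $C'$ by Lemma 2, saving the digits of $\Delta$ and $w^*$ as they are read. By Lemma 3(i), saving does not disturb the evaluation. At the end, the represented point is $x=(y_1+\epsilon_0,Wv)$.

**Step 4: Writing the output.** Unload the stack, adding $\Delta$ to $s$ and $w^*$ to $w$ digit by digit. Every partial sum of the digits of an $n$-bit number lies in $[-2^n,2^n)$. Hence $\|w-Wv\|_1\le M/8$ and $|g_1|\le\rho+M+M/8$ throughout, so the point stays admissible.

Now subtract $Wv$ from $w$. The iterate becomes $(y_1+\epsilon_0+\Delta,\;w^*)$. By (5), its first coordinate is congruent modulo $M$ to $s^*+\epsilon_1$ for some $|\epsilon_1|<\eta$.

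At the current point, $|g_{[1]}|\le WV+2M$. Add $\Lambda+M/2$ to $s$, reduce $g_{[1]}$ to $M$, and subtract $M/2$. This selects the unique $s$ in the same residue class for which $g_{[1]}\in[-M/2,M/2)$. At $(s^*+\epsilon_1,w^*)$, every residual has absolute value at most $p2^n+2<M/2$. The selected point is therefore $(s^*+\epsilon_1,w^*)$, whose error is below $\eta<2^{-n-1}$.

The four steps use $O(P+Jp\ell)$ instructions, none of which depends on $X$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 2

For each data set in the family, record the bins visited by the given SUM. This fixes all the feature vectors, whose entries are multiples of $1/(J2^n)$. Now regard the matrix entries and the bin edges as $k=Tp^2r+r-1$ unknowns. With the recorded features, each iterate is linear in these unknowns.

Require that the edges increase, that the recorded bins are visited, and that the final errors are below $2^{-n-1}$. This is a finite feasible system of strict and weak linear inequalities. After scaling, its coefficients are integers with $O(n+\log J)$ bits. By induction on $t$, every solution defines a SUM with the recorded features and the required accuracy.

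Introduce a common slack, at most $1$, in the strict inequalities, and maximize it. The optimum is positive. A minimal optimal face contains a point determined by a nonsingular subsystem of at most $k+1$ equations, with the remaining unknowns set to zero. By Cramer's rule, its coordinates have a common denominator and polynomially many bits.

A Boolean circuit of polynomial size runs this rational SUM exactly and rounds the result to the nearest multiple of $2^{-n}$. ∎

### A.6 Proof of Theorem 3

(i) View each data set as a vector in $\mathbb R^{Jp}$, and draw $\lambda$ uniformly from $\{0,\dots,N^2-1\}^{Jp}$. For a given pair of data sets, condition on all entries of $\lambda$ except one at which the pair differs by at least $2^{-n}$. At most one value of that entry brings the *keys* $\lambda^\top X^{(i)}$ of the pair within less than $2^{-n-1}$. By a union bound, some $\lambda$ makes all keys at least $2^{-n-1}$ apart. Number the instances by increasing key.

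Apply Theorem 1 with precision $n'=n+\lceil\log(8JpN^2)\rceil$. Rounding changes each key by less than $2^{-n-3}$. Hence there are thresholds $\theta_1<\dots<\theta_N$, with $O(n')$ digits each, such that the computed key of instance $i$ lies in $[\theta_i,\theta_{i+1})$, where $\theta_{N+1}=\infty$. One counter of width $O(n')$ computes the key.

Divide the instances into at most $\lceil\sqrt N\rceil$ consecutive blocks of at most $\lceil\sqrt N\rceil$ instances. Comparing the key with the first threshold of each block costs size $O(\sqrt Nn')$. It yields block indicators, of which at most one equals $1$.

Each digit of the selected block's thresholds and targets is a sum of some of these indicators, so it is a counter of width one. There are $O(\sqrt Npn')$ such digits. Another $O(\sqrt Npn')$ Boolean gates compare the key with the selected thresholds and output the matching target. Theorem 1 gives the stated length.

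(ii) A SUM of length $T$ has $k=Tp^2r$ entries. Fix the bins visited by all instances before step $t$. Then every $x_t^{(i)}$ is linear in the entries. The bins at step $t$ are determined by which of $m=NJ(r-1)$ affine functions are nonnegative. There are at most $\sum_{i\le k}\binom mi\le(NJr)^k$ such patterns. The same bound holds for the signs of the $N$ final intercepts.

Since $x_0$ is fixed, SUMs of length $T$ realize at most $(NJr)^{kT}$ patterns of final signs. Shorter SUMs are included by padding with zero maps. For the largest integer $T$ below the stated bound, this count is less than $2^N$. A missing pattern gives the targets. ∎

### A.7 Proof of Theorem 4

Put $\delta=2^{-n}$. Consider the data sets with residuals $s$ and $s+w_1-\beta$, omitting $w_1$ if $p=1$. Here $\beta$ ranges over the multiples of $\delta^{p+1}$ in $[0,\delta)$. The estimator splits the $pn$ digits of $\beta/\delta$ into $p$ numbers of $n$ digits each. Its values are all the points of $\delta\mathbb Z^p\cap[0,1)^p$.

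Let $A_t$ be the set of iterates at step $t$ over all $\beta$. Let $B=[-2\delta,2\delta]^p$ and $V_t=\mathrm{vol}(A_t+B)$. Then $V_0\le\frac12$, and the accuracy requirement gives $V_T\ge1$.

Let $Z$ be the set of points in $[-R-1,R+1]^p$ at which one of the two residuals for $\beta=0$ is within $5\delta$ of a bin edge. Integrating first in $s$ gives
$$\mathrm{vol}(Z)\le20r\delta(2R+2)^{p-1}.$$

At step $t$, group the instances by their pair of bins. There are at most $r^2$ groups. The instances in a group share their feature, so any map translates the group rigidly.

A displacement in $B$ together with a change of $\beta$ alters a residual by less than $5\delta$. Hence the $B$-neighborhoods of different groups are disjoint outside $Z$, and
$$V_{t+1}\le V_t+r^2\,\mathrm{vol}(Z).$$
Summing over $t$ proves the bound. ∎

### A.8 Proof of Proposition 1

Follow Steps 1–3 of A.4 with $y_j=b_j$, $\Lambda=4$ and $\eta=2^{-n-3}$, but without the stack or $\hat u$. By (6), the circuit obtains the rounded gaps. Copy its output $m$ into a last counter and leave that counter unread. Then $g_{[1]}=m\rho+\epsilon_0<\eta$.

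For $i=L,L-1,\dots,1$, add $\epsilon$ to $s$ if $g_{[1]}\ge i\rho$. The tests with $i>m$ fail, and all the others succeed. The result is $b_1+m\epsilon$, up to an error below $\eta$. ∎

### A.9 Proof of Proposition 2

Take $n=\lceil\log(4pR/\epsilon)\rceil$. Let $C$ minimize $\Phi_{\hat X}$ over the box and round the minimizer to the nearest $n$-bit vector.

Some minimizer is a vertex of the arrangement formed by the faces of the box and the breakpoints of the $J$ terms. For fixed $p$, these vertices can be enumerated in polynomial time. For convex $\varphi$, the problem is a linear program, which is solvable in polynomial time [14].

On the box, $|\Phi_X-\Phi_{\hat X}|\le pR2^{-n}$. The final rounding and the error in Theorem 1 together change $\Phi_X$ by at most $p2^{-n}$. The total loss is at most $3pR2^{-n}\le\epsilon$. ∎

### A.10 Proof of Theorem 5

Fix $H>2(2^n+1)$. Represent a point $x\in[-2^n,2^n]^p$ and a register $U$ by adding $HU$ to $s_1$. As in A.1, two maps based on $\nu_1$ can add any fixed vector conditionally on $U\ge2^i$. The procedure of Lemma 2 therefore applies. The register can equally be kept in $s_2$ and read through $\nu_2$.

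Before each query counter, insert two copies of the digits of its query point $\chi$, as counters of width one. Between queries we keep $x=0$. While reading the first copy, add $\chi$ to $x$ digit by digit. Let $2^i$ be the lowest place value of the query counter.

If $k\ne1$, then $\nu_k$ does not depend on $s_1$. One map adds $H2^i\nu_k(\chi)$ to $s_1$, which fills the counter.

If $k=1$, first move the register from $s_1$ to $s_2$, one place at a time. Then add $H2^i\nu_1(\chi)$ to $s_2$, and move the register back.

In either case, subtract $\chi$ from $x$ while reading the second copy. Finally, append a copy of the output digits and add them to $x$ as they are read.

The point $x$ always consists of partial sums of digits of $n$-bit numbers, so it stays in $[-2^n,2^n]^p$. At the end $U=0$, and the iterate equals the output. There are $O(S)$ places, and each of the at most $S$ queries costs $O(S)$ maps. ∎
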